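# Catalytic priors for Poisson regression can require exponentially many synthetic observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A catalytic prior is built from $M$ synthetic observations and approximates a population prior. Existing guarantees, for Lipschitz and Gaussian log likelihoods, require $M$ to be polynomial in the number $d$ of covariates. We show that they cannot be extended to Poisson regression, even if the synthetic data are optimally designed. We consider an intercept-only simpler model and bounded, standardized, independently resampled covariates. Let $t$ be the prior weight times the mean synthetic count. For $t$ between a constant and $d$, the least $M$ that gives a total variation approximation, with synthetic covariates in the same bounded range, satisfies $\log M\asymp d/t+\log d$. A related lower bound holds for posteriors when few events are observed. For fixed $t$ and a common, finitely supported covariate distribution, we find the exact exponent. As the tolerance tends to zero, the optimal exponent over all weighted synthetic datasets is a mutual information. Independent resampling has a cutoff with an explicit profile, and it attains the optimal exponent if and only if the covariates are binary.

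Bayesian priors | synthetic data | Poisson regression | lower bounds | cutoff

---

Huang, Stein, Rubin, and Kou (1) construct a prior for a generalized linear model by down-weighting the likelihood of $M$ synthetic observations. As $M$ grows, this catalytic prior approaches a population prior that is free of simulation noise. For a fixed prior weight, their analysis (Theorem 4 and Remark 5.28) indicates that roughly $d^3$ observations suffice. It assumes a log likelihood that is Lipschitz in the natural parameter, and a separate argument covers linear regression. Their properness results need no such assumption. It is therefore natural to ask whether the convergence result holds without it, particularly for count data.

Consider Poisson regression on $d$ balanced factors coded $\pm1$, with synthetic data that are worth one event in total. Under the population prior, the slopes are independent with density
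$$g(b)=\frac{1}{\pi\cosh b}.$$
The complete table of $2^d$ covariate patterns reproduces this prior exactly. We show that independent resampling needs $(e/2)^{d+O(\sqrt d)}$ observations, and that below this scale the two priors are asymptotically singular. In the limit of small tolerance, no choice of synthetic covariates, responses, and weights improves the base $e/2$.

> **Significance.** Priors based on synthetic data are attractive because ordinary regression software can handle them. With rare events, however, no synthetic dataset of polynomial size need resemble the population prior that it is meant to represent. We locate this obstruction for Poisson regression and, for identically distributed discrete covariates, find the sampling scheme with the best exponential rate.

## Related Results

Later work develops catalytic priors further (2) and bounds the effect of finite $M$ on the posterior *mode*, in generalized linear models (3) and in the Cox model (4). Our results concern the whole distribution.

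For Bayesian coresets, Campbell (5) shows that, under regularity conditions, every construction needs a number of points at least linear in the dimension. The incompressibility results for Poisson regression in refs. 6 and 7 use worst-case datasets and require accuracy at every parameter value. Total variation allows arbitrary errors on a set of small probability, and our target is the default prior of ref. 1.

The closest technical precedent is the theorem of Chatterjee and Diaconis (8) that importance sampling needs about $e^{\mathrm{KL}}$ draws to estimate one partition function; see also ref. 9. The critical behavior of a single such sum is known from the random energy model (10). These results do not determine our threshold. The prior involves a *negative power* of an estimated partition function, integrated over $\mathbb R^d$, so rare parameter values could dominate it. They also do not address designed datasets.

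Mutual information plays a role here like its role in soft covering and channel resolvability (11, 12), whose standard converse inequality we use. We also borrow the tilting argument of Shannon, Gallager, and Berlekamp (13) and the convexity inequalities of refs. 14 and 15.

## Formulation for Poisson Regression

**Population Prior.** The working model is $Y\mid x\sim\text{Poisson}(e^{\alpha+x^\top\beta})$, with $\theta=(\alpha,\beta)\in\mathbb R^{1+d}$. Independent resampling draws the covariates from $Q_1\otimes\cdots\otimes Q_d$. The simpler model has constant mean $\mu$, and the prior weight is $\tau$. These ingredients may depend on the observed data, on which we condition. Put $t=\tau\mu$.

**Condition 1.** Each $Q_j$ has mean 0, variance 1, and support in $[-B,B]$. Moreover, $t\ge t_0$ and $|\log\tau|\le B'\log d$. The positive constants $B,B',t_0$ do not depend on $d$.

Let $\Lambda_j(b)=\log\int e^{bx}\,dQ_j(x)$ and $\Lambda(\beta)=\sum_j\Lambda_j(\beta_j)$. The population catalytic prior is
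$$\pi_\infty(\theta)\propto\exp\{t\alpha-\tau e^{\alpha+\Lambda(\beta)}\}.\tag{1}$$
Under it, the slopes are independent with the conjugate densities (16) proportional to $e^{-t\Lambda_j}$. The variable $S=\tau e^{\alpha+\Lambda(\beta)}$ is independent of $\beta$ and has the Gamma$(t)$ distribution.

**Arbitrary Synthetic Data.** A dataset $D$ of size $M$ consists of weights $w_i>0$, covariates $x_i\in\mathbb R^d$, and real responses $y_i\ge0$. Its prior is
$$\pi_D(\theta)\propto\exp\Big\{\sum_{i=1}^M w_i\big[y_i(\alpha+x_i^\top\beta)-e^{\alpha+x_i^\top\beta}\big]\Big\}.\tag{2}$$
We write $d_{TV}(P,P')=\sup_A|P(A)-P'(A)|$, and set this distance to 1 if either argument is improper.

**Sampled Synthetic Data.** Draw $X_1,\dots,X_M$ independently from a distribution $\mathbb H$. Either set $Y_i=\mu$, or draw the $Y_i$ from Poisson$(\mu)$, independently of each other and of the covariates. Define
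$$\pi_M(\theta)\propto\exp\Big\{\frac\tau M\sum_{i=1}^M\big[Y_i(\alpha+X_i^\top\beta)-\omega(X_i)e^{\alpha+X_i^\top\beta}\big]\Big\}.\tag{3}$$
The prior of ref. 1 has $\mathbb H=\bigotimes_jQ_j$ and $\omega\equiv1$. Under the next condition we allow more choices.

**Condition 2.** Condition 1 holds, $t$ is fixed, and all $Q_j$ equal one fixed distribution $Q$ with finite support.

A *proposal* is a fixed mean-zero distribution $H$ with the same support as $Q$. For a proposal, take $\mathbb H=H^{\otimes d}$ and $\omega(x)=\prod_jQ(x_j)/H(x_j)$. In software, $\log\omega(X_i)$ is an offset. Eq. 3 is the case $w_i=\tau\omega(X_i)/M$, $y_i=Y_i/\omega(X_i)$ of Eq. 2.

**The Exponents.** Under Condition 2, draw $b$ from the density $g\propto e^{-t\Lambda_1}$, and then draw $X$ from
$$Q_b(x)=Q(x)e^{bx-\Lambda_1(b)}.$$
Let $\widetilde Q$ be the marginal distribution of $X$, and let $I>0$ be the mutual information between $b$ and $X$. Since $\mathbb E\Lambda_1'(b)=0$, the distribution $\widetilde Q$ is a proposal.

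For a proposal $H$, let $k(b)$ and $v(b)$ be the mean and variance of $\log(Q_b/H)$ under $Q_b$. Put
$$J_H=\mathbb E\,k(b)=I+\mathrm{KL}(\widetilde Q\,\|\,H),\qquad \rho^2=\operatorname{Var}k(b),\qquad\sigma^2=\mathbb E\,v(b).\tag{4}$$

## Illustration of the Exponents

If $Q$ is uniform on $\{-1,1\}$, then $Q_b(1)$ has the Beta$(t/2,t/2)$ distribution. With $\Psi$ the digamma function,
$$I=J_Q=\log2-\Psi(t+1)+\Psi(t/2+1).$$
Thus $e^I=e/2$ at $t=1$, and $e^I=2/\sqrt e$ at $t=2$.

Now let $Q$ be uniform on $m\ge3$ levels placed symmetrically about zero. As $t\to0$, $|b|\to\infty$ in probability and $Q_b$ concentrates on an extreme level. Hence $J_Q\to\log m$, whereas $I\to\log2$. For small $t$, the results below show that independent resampling needs nearly $m^d$ observations on the exponential scale, while sampling from $\widetilde Q$ needs about $2^d$.

## Theoretical Properties

Limits are taken as $d\to\infty$. Proofs are in the *Appendix*.

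**Order of the Synthetic Sample Size.**

**Theorem 1.** *Suppose Condition 1 holds and $t\le d$.*

1. *If $t\log M=o(d)$, then $d_{TV}(\pi_D,\pi_\infty)\to1$ uniformly over datasets of size $M$ with covariates in $[-B,B]^d$.*
2. *There is a constant $C=C(B,B',t_0)$ such that independent resampling with $\log M\ge C(d/t+\log d)$ gives $d_{TV}(\pi_M,\pi_\infty)\to0$ in probability.*

Properness requires $M>d$. For any fixed tolerance in $(0,1)$, the smallest adequate dataset with covariates in $[-B,B]^d$ therefore has $\log M\asymp d/t+\log d$. In particular, polynomial size is possible exactly when $t\gtrsim d/\log d$.

The lower bound persists after observing data with few events.

**Theorem 2.** *Suppose Condition 1 holds. Let $n\ge0$ observations have covariates in $[-B,B]^d$ and total count $N$. If*
$$\frac{(N+t)^2}{t}\log(n+M)=o(d),$$
*then the total variation distance between the posteriors under $\pi_D$ and $\pi_\infty$ tends to 1, uniformly over datasets of size $M$ with covariates in $[-B,B]^d$.*

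For example, take $n\asymp d$, the customary weight $\tau\asymp d$, and the fitted mean $\mu=N/n$. If $1\le N=o(d/\log d)$, no such dataset of polynomial size approximates the population posterior.

**The Optimal Exponent.** Let $M^*(d,\epsilon)$ be the least size of a dataset with $d_{TV}(\pi_D,\pi_\infty)\le\epsilon$. Here the synthetic covariates may lie anywhere in $\mathbb R^d$.

**Theorem 3.** *Suppose Condition 2 holds.*

1. *For each $\delta>0$ there is $\epsilon_0=\epsilon_0(Q,t,\delta)>0$ such that $\log M^*(d,\epsilon)\ge(I-\delta)d$ for all $d$ and all $\epsilon\le\epsilon_0$.*
2. *For each fixed $\epsilon\in(0,1)$, $\log M^*(d,\epsilon)\le Id+O(\sqrt d)$.*

**Cutoff for Sampled Data.** Let $\xi\sim N(0,1)$ and $S\sim\text{Gamma}(t)$ be independent, and let $\Phi$ be the standard normal distribution function. For real $z$, define
$$W_z=\Phi\Big(\frac{z-\rho\xi}{\sigma}\Big),\qquad 
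\Delta(z)=\frac12\,\mathbb E\left|\frac{e^{S(1-W_z)}}{\mathbb E W_z^{-t}}-1\right|.\tag{5}$$
We prove that $t\rho^2<\sigma^2$, so the denominator is finite and $0<\Delta(z)<1$. Set $\Delta(-\infty)=1$ and $\Delta(\infty)=0$.

**Theorem 4.** *Suppose Condition 2 holds, and let $H$ be a proposal. If*
$$\frac{\log M-dJ_H}{\sqrt d}\to z\in[-\infty,\infty],$$
*then $d_{TV}(\pi_M,\pi_\infty)\to\Delta(z)$ in probability.*

**Corollary.** *Under Condition 2, $\widetilde Q$ is the unique proposal with the optimal exponent $I$. Independent resampling has exponent $I$ if and only if $Q$ has two support points.*

## Discussion

The opening example, with $\tau=\mu=1$ and $Y_i=\mu$, meets every hypothesis of Theorem 5.27 in ref. 1 except the Lipschitz condition. Removing that condition therefore changes the synthetic sample size from polynomial to exponential.

The failure has a concrete form. With bounded covariates and total synthetic count $t$, the typical value of $\|\beta\|^2$ under $\pi_D$ exceeds its population value by a factor of order at least $d/(t\log M)$ (Remark 1.4). A prior with moderate $M$ may still be useful, and our results do not assert that its posterior mode is unstable. When $t$ is small, however, $M$ is part of the prior specification. An investigator who wants the population prior can evaluate Eq. 1 directly.

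We have not determined the best polynomial degree when $t\gtrsim d/\log d$, the optimal exponent at a fixed tolerance, or a matching upper bound for posteriors.

---

# Appendix

Section 1 proves the lower bounds for bounded synthetic covariates. Section 2 reduces the sampled prior to a random partition function and completes Theorem 1. Section 3 proves the cutoff. Section 4 proves optimality over all datasets.

The positive constants $c,C$ may change from line to line. They depend only on the constants in Condition 1 and, under Condition 2, on $Q,H,t$ and the limit $z$.

## 1. Lower Bounds for Bounded Synthetic Covariates

### A. Preliminary Facts

For a dataset $D$, let $s=\sum_iw_iy_i$. If $\pi_D$ is proper, then $s>0$ and $M>d$. Put $\bar x=s^{-1}\sum_iw_iy_ix_i$ and $z_i=x_i-\bar x$. Integrating out $\alpha$ in Eq. 2 shows that
$$\pi_D(\beta)\propto\Big(\sum_iw_ie^{z_i^\top\beta}\Big)^{-s},\qquad 
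e^\alpha\sum_iw_ie^{x_i^\top\beta}\,\Big|\,\beta\sim\text{Gamma}(s).\tag{1.1}$$

**Lemma 1.1.** *Under Condition 1, $c\min(b^2,|b|)\le\Lambda_j(b)\le C\min(b^2,|b|)$. Consequently, $\int e^{-t\Lambda(\beta)}d\beta\le(C/\sqrt t)^d$.*

*Proof.* We have $\Lambda_j(0)=\Lambda_j'(0)=0$, $|\Lambda_j'|\le B$, and $\Lambda_j''\le B^2$. This gives the upper bound. For $|b|\le1$, the tilted distribution has density at least $e^{-2B}$ with respect to $Q_j$, so its variance $\Lambda_j''(b)$ is at least $e^{-2B}$. This gives the lower bound on $[-1,1]$, and convexity extends it. Finally, $\int e^{-t\Lambda_j}\le C(t^{-1/2}+t^{-1})\le C/\sqrt t$. □

**Lemma 1.2.** *If $U$ is convex and finite on $\mathbb R^d$, and $\beta$ has density proportional to $e^{-U}$, then $\mathbb P\{U(\beta)>U(0)+x\}\le2^de^{-x/2}$.*

*Proof.* By convexity,
$$\int e^{-[U(\beta)+U(0)]/2}d\beta\le\int e^{-U(\beta/2)}d\beta=2^d\int e^{-U(\beta)}d\beta.$$
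Thus $\mathbb E e^{[U-U(0)]/2}\le2^d$, and Markov's inequality applies. □

The next lemma is an analog of the volume bound for polytopes with few facets (17).

**Lemma 1.3.** *If $\pi_D$ is proper and all $x_i\in[-B,B]^d$, then the marginal density of $\beta$ is at most $h^{-d}$, where*
$$h=\frac{\sqrt d}{2Bs\sqrt{2\log M}}.$$

*Proof.* Let $V(\beta)=s\log\sum_iw_ie^{z_i^\top\beta}$, and let $\xi$ be a standard Gaussian vector. Since $\|z_i\|\le2B\sqrt d$, for every $\beta_0$,
$$\mathbb E V(\beta_0+h\xi)-V(\beta_0)\le sh\,\mathbb E\max_iz_i^\top\xi\le 2Bsh\sqrt{2d\log M}=d.$$
Jensen's inequality with respect to $N(\beta_0,h^2I_d)$ now gives
$$\log\int e^{-V}\ge-V(\beta_0)-d+\frac d2\log(2\pi eh^2)\ge-V(\beta_0)+d\log h.\qquad\square$$

**Remark 1.4.** A ball of radius $r$ has volume at most $(r\sqrt{2\pi e/d})^d$. If $s=t$, Lemma 1.3 therefore gives $\|\beta\|^2\ge cd^2/(t^2\log M)$ with $\pi_D$-probability tending to 1. Under $\pi_\infty$, Lemma 1.1 gives $\mathbb E\|\beta\|^2\le Cd/t$.

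### B. Proof of Theorem 2 and Theorem 1(1)

Theorem 1(1) is the case $n=0$ of Theorem 2. To obtain uniformity, it suffices to treat an arbitrary sequence of datasets.

Put $T=N+t$, $T'=N+s$, and $m=n+M$. The posterior under $\pi_D$ has the form of Eq. 2 for the pooled dataset, which has size $m$ and total count $T'$. We may assume it is proper, so $m>d$. By hypothesis,
$$\epsilon_d:=T\sqrt{\frac{\log m}{dt}}\to0.$$
After passing to a subsequence, one of two cases holds throughout.

*Case 1: $T'\le T/\sqrt{\epsilon_d}$.* Denote the observed data by $(x_i^o,y_i^o)$. The population posterior of $\beta$ is proportional to $e^{-U}$, where
$$U(\beta)=T\log\Big(\sum_{i\le n}e^{\beta^\top x_i^o}+\tau e^{\Lambda(\beta)}\Big)-\sum_{i\le n}y_i^o\beta^\top x_i^o\ \ge\ t\log\tau+t\Lambda(\beta).$$
To see the inequality, split $T$ as $t+\sum_iy_i^o$, and keep one summand inside the logarithm for each part. The function $U$ is convex, and
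$$U(0)-t\log\tau=T\log(n+\tau)-t\log\tau\le CT\log m=o(d).$$
By Lemma 1.2 with $x=2d$, the set $\mathcal A=\{\beta:t\Lambda(\beta)\le3d\}$ has population posterior probability tending to 1.

Lemma 1.1 gives $\operatorname{vol}(\mathcal A)\le e^{3d}\int e^{-t\Lambda}\le(C/\sqrt t)^d$. By Lemma 1.3, the other posterior assigns $\mathcal A$ probability at most
$$\Big(CT'\sqrt{\frac{\log m}{dt}}\Big)^d\le(C\sqrt{\epsilon_d})^d\to0.$$

*Case 2: $T'>T/\sqrt{\epsilon_d}$.* Given $\beta$, the intercept is a translate of $\log\text{Gamma}(T')$ under the posterior from $\pi_D$. Its conditional variance is at most $C/T'$. Let $a(\beta)$ be its conditional mean. By Chebyshev's inequality, the event
$$\{|\alpha-a(\beta)|\le(TT')^{-1/4}\}$$
has probability at least $1-C\sqrt{T/T'}\to1$.

Under the population posterior, the intercept given $\beta$ is a translate of $\log\text{Gamma}(T)$. Its density is at most $T^Te^{-T}/\Gamma(T)\le\sqrt T$. The same event therefore has probability at most $2(T/T')^{1/4}\to0$. □

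## 2. Sampled Synthetic Data

Subsections A and B apply both to independent resampling under Condition 1 and to any proposal under Condition 2. In each case, $|\log\omega|\le Cd$. Define
$$L_\beta(x)=\omega(x)e^{x^\top\beta-\Lambda(\beta)},\qquad W(\beta)=\frac1M\sum_iL_\beta(X_i),\qquad Z(\beta)=e^{\Lambda(\beta)}W(\beta).$$
Note that $\mathbb E_{\mathbb H}L_\beta=1$. Unless specified otherwise, probabilities refer to the synthetic sample together with an independent $\theta\sim\pi_\infty$. The symbol $\mathbb E_\pi$ integrates over $\theta$ only.

### A. A Uniform Lower Bound

We use the following relative deviation inequality (18). If a class of sets has VC dimension $V$, and $\mathbb H_M$ is the empirical distribution, then
$$\mathbb P\Big\{\mathbb H(A)-\mathbb H_M(A)>\sqrt{\kappa\,\mathbb H(A)}\ \text{ for some }A\Big\}\le4(2M+1)^Ve^{-M\kappa/4}.$$
Apply it to the open half-spaces in the variables $(x,\log\omega(x))$, for which $V\le d+2$, with
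$$\kappa=\frac{4(d+3)\log(2M+1)}{M}.$$
On an event $\mathcal E$ of probability at least $1-4/(2M+1)$, all these half-spaces satisfy $\mathbb H_M(A)\ge(\mathbb H(A)-\kappa)/2$. Hence, on $\mathcal E$,
$$W(\beta)\ge\frac12\int_0^\infty\big(\mathbb H(L_\beta>l)-\kappa\big)_+\,dl\quad\text{for all }\beta.\tag{2.1}$$

### B. Removing the Linear Term

Let $\pi^\circ(\theta)\propto\exp\{t\alpha-\tau e^\alpha Z(\beta)\}$. Since $\mathbb E[e^{S(1-W)}\mid W]=W^{-t}$, whenever $\pi^\circ$ is proper we have
$$\frac{d\pi^\circ}{d\pi_\infty}=\frac{e^{S(1-W)}}{\mathbb E_\pi W^{-t}}.\tag{2.2}$$
The corresponding ratio for the marginals of $\beta$ is $W^{-t}/\mathbb E_\pi W^{-t}$.

**Lemma 2.1.** *Suppose $t\le d$ and $M\ge d^C$ for a sufficiently large $C$. Then $\pi^\circ$ and $\pi_M$ are proper with probability tending to 1, and $d_{TV}(\pi_M,\pi^\circ)\to0$ in probability.*

*Proof.* We have $\pi_M\propto\pi^\circ e^{\zeta^\top\theta}$, where
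$$\zeta=\frac\tau M\sum_iY_i(1,X_i)-(t,0),\qquad \mathbb E\|\zeta\|^2\le\frac{(1+B^2d)(t^2+t\tau)}M.$$
Thus $\|\zeta\|\le d^{-3}$ with probability tending to 1. It suffices to show that $\mathbb E_{\pi^\circ}e^{\|\theta\|/d^3}\to1$ uniformly on $\mathcal E$, because then $\mathbb E_{\pi^\circ}|e^{\zeta^\top\theta}-1|\to0$ in probability.

For $\beta\ne0$, the variable $X_1^\top\beta/\|\beta\|$ has mean zero, variance at least $c$, and fourth moment at most $3B^4$. By Hölder's inequality, its positive part has mean at least $c$. The Paley–Zygmund inequality then gives $\mathbb H(x^\top\beta>c\|\beta\|)\ge c$. Since $\kappa\to0$, on $\mathcal E$ we have
$$e^{-Cd+c\|\beta\|}\le Z(\beta)\le e^{Cd+B\sqrt d\|\beta\|}.$$

The marginal density of $\beta$ is proportional to $Z^{-t}$, so $\pi^\circ$ is proper. Integrating over the unit ball gives $\int Z^{-t}\ge e^{-Cd^2}$. With $c'=ct_0/2$, the lower bound on $Z$ gives $\int e^{c'\|\beta\|}Z^{-t}\le e^{Cd^2}$. Hence $\mathbb E_{\pi^\circ}e^{c'\|\beta\|}\le e^{Cd^2}$.

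Under $\pi^\circ$, the variable $S'=\tau e^\alpha Z(\beta)$ is Gamma$(t)$ and independent of $\beta$. Also,
$$\|\theta\|\le|\log S'|+Cd+C\sqrt d\,\|\beta\|,\qquad \mathbb E e^{t_0|\log S'|/2}\le d^C.$$
Jensen's inequality now yields $\mathbb E_{\pi^\circ}e^{\|\theta\|/d^3}\le e^{C/\sqrt d}$. □

### C. Proof of Theorem 1(2)

Here $\omega\equiv1$. Let $\mathcal A=\{\beta:t\Lambda(\beta)\le10d\}$. By Lemma 1.2, $\pi_\infty(\mathcal A)\to1$. For $\beta\in\mathcal A$, Lemma 1.1 gives
$$\mathbb E_{\mathbb H}L_\beta^2\le e^{\Lambda(2\beta)}\le e^{Cd/t}.$$
Choose the constant in the theorem so large that, throughout $\mathcal A$,
$$\mathbb E_{\mathbb H}L_\beta^2/M\le d^{-7},\qquad\kappa\,\mathbb E_{\mathbb H}L_\beta^2\le1/16.$$
Since $\mathbb ES=t\le d$, the first bound shows that $f:=e^{S(1-W)}\mathbf 1_{\mathcal E}\to1$ in probability. We next bound $\mathbb Ef=\mathbb E[W^{-t}\mathbf 1_{\mathcal E}]$.

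*Inside $\mathcal A$.* On $\mathcal E$, Eq. 2.1 and Markov's inequality give
$$W\ge\frac12\Big(1-\int_0^\infty\min\{\kappa,\ l^{-2}\mathbb E_{\mathbb H}L_\beta^2\}\,dl\Big)=\frac12\Big(1-2\sqrt{\kappa\,\mathbb E_{\mathbb H}L_\beta^2}\Big)\ge\frac14.$$
For fixed $\beta$, the Chernoff bound with $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives
$$\mathbb P(W\le1-d^{-2})\le\exp\Big\{-\frac{Md^{-4}}{2\mathbb E_{\mathbb H}L_\beta^2}\Big\}\le e^{-d^3/2}.$$
The contribution of $\mathcal A$ to $\mathbb Ef$ is thus at most $(1-d^{-2})^{-d}+4^de^{-d^3/2}\to1$.

*Outside $\mathcal A$.* On $\mathcal E$, each boundary point $\beta_0$ of $\mathcal A$ satisfies $t\log Z(\beta_0)\ge10d-t\log4\ge5d$. The function $\log Z$ is convex and vanishes at zero, so $t\log Z(r\beta_0)\ge5dr$ for $r\ge1$. Consequently,
$$\int_{\mathcal A^c}Z^{-t}\le d\operatorname{vol}(\mathcal A)\int_1^\infty r^{d-1}e^{-5dr}\,\mathrm dr\le e^{-5d}\operatorname{vol}(\mathcal A).$$
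On $\mathcal A/10$ we have $t\Lambda\le d$, so $\int e^{-t\Lambda}\ge(10e)^{-d}\operatorname{vol}(\mathcal A)$. The contribution of $\mathcal A^c$ is therefore at most $(10e^{-4})^d\to0$.

We have shown that $f\ge0$, $f\to1$ in probability, and $\limsup\mathbb Ef\le1$. Hence $\mathbb E|f-1|\to0$. Eq. 2.2 and Lemma 2.1 finish the proof. □

## 3. The Cutoff

Assume Condition 2, fix a proposal $H$, and write $J=J_H$ and $R=\log M$. The main task is to control $W^{-t}$ at atypical values of $\beta$.

### A. One Coordinate

The function $x|\log x|^m$ is bounded on bounded intervals. Therefore there is a constant $C_0$ such that every distribution $P$ on the support of $H$ satisfies
$$\mathbb E_P|\log(P/H)|^m\le C_0,\qquad m=1,2,3.\tag{3.1}$$
For $0<\lambda\le1$, define
$$\psi_b(\lambda)=\log\sum_xQ_b(x)^\lambda H(x)^{1-\lambda},\qquad H_{b,\lambda}=Q_b^\lambda H^{1-\lambda}e^{-\psi_b(\lambda)}.$$
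Under $H_{b,\lambda}$, the variable $\log(H_{b,\lambda}/H)$ has mean $\lambda\psi_b'-\psi_b$ and variance $\lambda^2\psi_b''\le C_0$.

For $u\ge t$, put $\lambda=t/u$ and $\gamma_b(u)=-u\psi_b(t/u)$. Differentiation gives
$$\gamma_b(t)=0,\qquad\gamma_b'(u)=\mathrm{KL}(H_{b,\lambda}\|H),\qquad\gamma_b''(u)=-\frac{\lambda^2\psi_b''(\lambda)}u\in[-C_0/t,\,0].\tag{3.2}$$
In particular, $\gamma_b'(t)=k(b)$, $\gamma_b''(t)=-v(b)/t$, and $\gamma_b'(u)\to0$ as $u\to\infty$.

Define $r_u(b)=\gamma_b(u)/(u-t)$, with $r_t=k$. This is the average of $\gamma_b'$ over $[t,u]$. Thus $0\le r_u\le C_0$, $|\partial_ur_u|\le C$, and $r_u(b)$ decreases to zero as $u\to\infty$.

**Lemma 3.1.** *For each $u\ge t$, the function $r_u$ is nonconstant. Moreover, $k$ is not an affine function of $\Lambda_1'$.*

*Proof.* Let $x_+$ be the largest support point, and let $\eta=1-Q_b(x_+)$. As $b\to\infty$, we have $\eta\to0$ and $\Lambda_1'(b)=x_++O(\eta)$. The entropy of $Q_b$ tends to zero and is at least $\eta\log(1/\eta)$. Hence $k(b)\to-\log H(x_+)$, while
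$$k(b)\le-\log H(x_+)-\eta\log(1/\eta)+O(\eta).$$
This proves both claims about $k$.

For $\lambda<1$, the quantity $e^{\psi_b(\lambda)}$ tends to $H(x_+)^{1-\lambda}$ and exceeds this limit by at least $c\eta^\lambda-O(\eta)$. The excess is positive for large $b$, so $r_{t/\lambda}$ is nonconstant. □

**Lemma 3.2.** $0<t\rho^2<\sigma^2$.

*Proof.* This is a strict form of the Brascamp–Lieb variance inequality (15). Lemma 3.1 gives $\rho>0$. Define
$$h(b)=\frac1{g(b)}\int_b^\infty(k-J)g=-\frac1{g(b)}\int_{-\infty}^b(k-J)g.$$
Then $k-J=t\Lambda_1'h-h'$. The function $h$ is bounded, because $k$ is bounded and $|\Lambda_1'|$ is bounded away from zero outside $[-1,1]$. Furthermore,
$$k'(b)=\operatorname{Cov}_{Q_b}\big(X,\log(Q_b/H)(X)\big),\qquad\text{so}\qquad k'^2\le v\Lambda_1''.$$
It follows that $h'$ and $h''$ are also bounded.

Apply the integration by parts identity $\mathbb E[t\Lambda_1'\phi]=\mathbb E\phi'$, first with $\phi=kh$ and then with $\phi=hh'$. This gives
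$$\rho^2=\mathbb E[k'h]=t\,\mathbb E[\Lambda_1''h^2]+\mathbb E[h'^2].$$
By the Cauchy–Schwarz inequality,
$$\rho^4\le\sigma^2\,\mathbb E[\Lambda_1''h^2]=\frac{\sigma^2}t\big(\rho^2-\mathbb E[h'^2]\big).$$
If $h$ were constant, $k$ would be affine in $\Lambda_1'$. Thus $\mathbb E[h'^2]>0$, and the claim follows. □

Let $F(u)=\log\mathbb E e^{\gamma_b(u)}$ and $\bar r(u)=\mathbb E\,r_u(b)$, where $b\sim g$.

**Lemma 3.3.** *For all $u\ge t$,*
$$F(u)\le J(u-t)-c(u-t)\min(u-t,1).\tag{3.3}$$
*For each $u_1>t$ there is $c_1>0$ such that, on $[t,u_1]$,*
$$F(u)\ge(u-t)\bar r(u)+c_1(u-t)^2.\tag{3.4}$$

*Proof.* Up to a constant factor,
$$g(b)e^{\gamma_b(u)}=\exp\Big\{-u\log\sum_xH(x)\exp\Big[\frac tu\Big(bx+\log\frac{Q(x)}{H(x)}\Big)\Big]\Big\}.$$
The negative of the exponent is the perspective of a log-sum-exp function, composed with an affine map. It is therefore jointly convex in $(u,b)$. Marginals of log-concave functions are log-concave (14), so $F$ is concave.

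The bounded derivatives in Eq. 3.2 allow differentiation under the integral. We obtain $F(t)=0$, $F'(t)=J$, and
$$F''(t)=\rho^2-\sigma^2/t<0.$$
Taylor's theorem proves Eq. 3.3 near $t$. Concavity makes $F(u)/(u-t)$ nonincreasing, which extends the bound to all $u$.

For a random variable $V$ bounded by a constant, $\log\mathbb E e^V-\mathbb EV\ge c\operatorname{Var}V$. Indeed, the second derivative of $a\mapsto\log\mathbb Ee^{aV}$ is at least $c\operatorname{Var}V$ on $[0,1]$. Take $V=(u-t)r_u(b)$. The variance of $r_u(b)$ is continuous in $u$ and positive by Lemma 3.1, which proves Eq. 3.4. □

### B. Negative Moments

Put $a=\sqrt{2C_0d}$ and $R'=\log(1/\kappa)-2a-\log4$, and suppose $R'>0$. Define
$$G(u)=\sum_j\gamma_{\beta_j}(u)-(u-t)R',\qquad G^*=\max_{u\ge t}G(u).$$
The maximum exists because $G$ is concave and $G'(u)\to-R'$. Also, $G^*\ge G(t)=0$.

**Lemma 3.4.** *On $\mathcal E$, $W(\beta)^{-t}\le8^te^{G^*}$ for every $\beta$.*

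*Proof.* We follow the tilting method of ref. 13. Let $\phi(x)\in[0,1]$ select the largest values of $L_\beta$, with ties split so that $\mathbb E_{\mathbb H}\phi=\kappa$. The integral in Eq. 2.1 equals $\mathbb E_{\mathbb H}[L_\beta(1-\phi)]$.

Write $\psi=\sum_j\psi_{\beta_j}(\lambda)$, $\mathbb H_\lambda=\bigotimes_jH_{\beta_j,\lambda}$, and
$$\ell=\log\frac{d\mathbb H_\lambda}{d\mathbb H}=\lambda\log L_\beta-\psi.$$
Let $m_\lambda$ be the mean of $\ell$ under $\mathbb H_\lambda$. The variance is at most $C_0d$, so $A=\{|\ell-m_\lambda|\le a\}$ has $\mathbb H_\lambda$-probability at least $1/2$. Moreover, $\mathbb E_{\mathbb H_\lambda}[\phi\mathbf 1_A]\le\kappa e^{m_\lambda+a}$, which is at most $1/4$ if $m_\lambda\le R'+a$. In that case,
$$W\ge\frac12\,\mathbb E_{\mathbb H_\lambda}\big[(1-\phi)e^{\psi/\lambda+(1/\lambda-1)\ell}\big]\ge\frac18\,e^{\psi/\lambda+(1/\lambda-1)(m_\lambda-a)}.$$

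If $m_1\le R'+a$, take $\lambda=1$ to get $W\ge1/8$. Otherwise, since $m_\lambda$ is continuous and tends to zero as $\lambda\to0$, we can choose $\lambda<1$ with $m_\lambda=R'+a$. The display then gives $W^{-t}\le8^te^{G(t/\lambda)}$. □

**Lemma 3.5.** *If $R\ge dJ-C\sqrt d$, then $W^{-t}\mathbf 1_{\mathcal E}$ is uniformly integrable over all sufficiently large $d$.*

*Proof.* The hypothesis implies $R'\ge dJ-C\sqrt d$, with a larger $C$. Write $u=t+y/\sqrt d$. By independence of the slopes and Eq. 3.3,
$$\mathbb E_\pi e^{G(u)}=e^{dF(u)-(u-t)R'}\le\exp\{Cy-cy\min(y,\sqrt d)\}.\tag{3.5}$$
Let $y^*$ correspond to a maximizer of $G$, and fix a large $y_0$.

If $y^*>y_0$, then $G'$ vanishes at the maximizer. Since $G''\ge-C_0d/t$, the function $G$ stays within a constant of $G^*$ for $y\in[y^*,y^*+1]$. Hence
$$e^{G^*}\mathbf 1\{y^*>y_0\}\le C\int_{y_0}^\infty e^{G(t+y/\sqrt d)}\,dy.$$
By Eq. 3.5, the expectation is at most $Ce^{-y_0}$ once $y_0$ and $d$ exceed a fixed constant.

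If $y^*\le y_0$, put $K=\sum_jk(\beta_j)$. Concavity gives
$$G^*\le\frac{y_0(K-R')_+}{\sqrt d}\le y_0\Big(\frac{|K-dJ|}{\sqrt d}+C\Big).$$
The summands of $K$ are independent and bounded. By Hoeffding's lemma, $e^{G^*}\mathbf 1\{y^*\le y_0\}$ is bounded in $L^2$, uniformly in $d$.

Thus $e^{G^*}$ is the sum of an $L^2$-bounded term and a term with arbitrarily small mean. Lemma 3.4 completes the proof. □

### C. Proof of Theorem 4 for $z>-\infty$

Since $J>0$, Lemma 2.1 allows us to replace $\pi_M$ by $\pi^\circ$.

We first identify $W$ by a truncation argument, as in refs. 8 and 10. Condition on $\beta$, and let $\mathbb Q_\beta=\bigotimes_jQ_{\beta_j}=L_\beta\mathbb H$. Split $W=W_1+W_2+W_3$ according to whether $\log L_\beta(X_i)$ lies below, inside, or above the interval $[R-d^{1/4},R+d^{1/4}]$. Then
$$\mathbb EW_1=\mathbb Q_\beta(\log L_\beta<R-d^{1/4}),\qquad\operatorname{Var}W_1\le e^{-d^{1/4}},$$
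$$\mathbb EW_2=\mathbb Q_\beta(|\log L_\beta-R|\le d^{1/4}),\qquad\mathbb P(W_3\ne0)\le e^{-d^{1/4}}.$$

Under $\mathbb Q_\beta$, $\log L_\beta$ is a sum of independent variables whose third absolute moments are bounded by Eq. 3.1. Its mean is $K=\sum_jk(\beta_j)$, and its variance is $\sum_jv(\beta_j)=d(\sigma^2+o_P(1))$. The Berry–Esseen theorem therefore gives
$$W-\overline W\to0\ \text{ in probability},\qquad\overline W:=\Phi\Big(\frac{R-K}{\sigma\sqrt d}\Big).$$
By the central limit theorem for $K$, $\overline W$ converges in distribution to $W_z$, where $W_\infty=1$.

Define
$$f=e^{S(1-W)}\mathbf 1_{\mathcal E},\qquad\bar f=e^{S(1-\overline W)},\qquad f_z=e^{S(1-W_z)}.$$
Then $f-\bar f\to0$ in probability, and both converge in distribution to $f_z$. By Lemma 3.5,
$$\mathbb Ef=\mathbb E[W^{-t}\mathbf 1_{\mathcal E}]\to\mathbb EW_z^{-t}=\mathbb Ef_z<\infty.$$
It follows that, for every $x>0$,
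$$\limsup_d\ \mathbb E|f-\min(\bar f,x)|\le\mathbb E(f_z-x)_+.$$

The variable $\bar f$ does not depend on the synthetic sample. Letting $x\to\infty$ therefore shows that $\mathbb E_\pi\phi(f)\to\mathbb E\phi(f_z)$ in probability for every Lipschitz $\phi$. Take $\phi(y)=y$ and $\phi(y)=|y-\mathbb Ef_z|$. Eq. 2.2 then gives $d_{TV}(\pi^\circ,\pi_\infty)\to\Delta(z)$ in probability. □

### D. Proof of Theorem 4 for $z=-\infty$

After passing to a subsequence, either $R=o(d)$ or $R\ge c_0d$ for some $c_0>0$. Theorem 1(1) settles the first case. In the second, Lemma 2.1 applies and $R'=R-O(\sqrt d)$. We show that the typical value of $W^{-t}$ is negligible relative to its integral.

*The typical value.* Choose $u_1>t$ with $\bar r(u_1)<c_0/2$. With probability tending to 1, $\sum_jr_{u_1}(\beta_j)<R'$. By monotonicity, $G(u)\le0$ for all $u\ge u_1$ on that event.

The centered sum $\sum_j[r_u(\beta_j)-\bar r(u)]$ and its derivative in $u$ both have variance at most $Cd$. By the fundamental theorem of calculus, the supremum of its absolute value over $[t,u_1]$ has mean $O(\sqrt d)$. Given $\delta>0$, there is thus a constant $C_1$ such that, with probability at least $1-\delta-o(1)$,
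$$G^*\le\widehat G:=\max_{t\le u\le u_1}(u-t)\big(d\,\bar r(u)-R+C_1\sqrt d\big).\tag{3.6}$$

Let $\hat u=t+\hat y/\sqrt d$ be a maximizer, which is deterministic. Put $z_d=(dJ-R)/\sqrt d\to\infty$. Since $J-C(u-t)\le\bar r(u)\le J$, for each fixed $y>0$ and large $d$,
$$y(z_d-Cy)\le\widehat G\le\hat y(z_d+C_1).$$
Hence $\hat y\to\infty$.

*The integral.* Let $\lambda=t/\hat u$ and
$$V(\beta)=\frac{M^{-1}\sum_iL_\beta(X_i)^\lambda}{\mathbb E_{\mathbb H}L_\beta^\lambda}.$$
For each $\beta$, this has mean 1 over the sample. The inequality $(\sum_iL_\beta(X_i))^\lambda\le\sum_iL_\beta(X_i)^\lambda$ gives
$$W^{-t}\ge\exp\Big\{\sum_j\gamma_{\beta_j}(\hat u)-(\hat u-t)R\Big\}\,V^{-\hat u}.$$
Let $\nu$ be the distribution with density proportional to $\prod_jg(\beta_j)e^{\gamma_{\beta_j}(\hat u)}$. Jensen's inequality and Eq. 3.4 yield
$$\mathbb E_\pi W^{-t}\ge e^{dF(\hat u)-(\hat u-t)R}\,(\mathbb E_\nu V)^{-\hat u}\ge e^{\widehat G-C_1\hat y+c_1\hat y^2}\,(\mathbb E_\nu V)^{-\hat u}.\tag{3.7}$$
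Since $\nu$ is deterministic, $\mathbb E_\nu V$ has mean 1 and is $O_P(1)$. Also, $\hat u\le u_1$.

Combine Lemma 3.4 with Eqs. 3.6 and 3.7. As $\hat y\to\infty$ and $\delta$ is arbitrary, $W^{-t}/\mathbb E_\pi W^{-t}\to0$ in probability. Therefore,
$$1-d_{TV}(\pi^\circ,\pi_\infty)\le\mathbb E_\pi\min\Big(1,\frac{W^{-t}}{\mathbb E_\pi W^{-t}}\Big)\to0\quad\text{in probability}.\qquad\square$$

## 4. Optimality over All Synthetic Datasets

### A. Recovering the Covariate Distribution

For a finitely supported distribution $q$ on $\mathbb R$, let $\Lambda_q$ be its cumulant generating function, and let $q_b$ be its exponential tilt by $b$.

**Lemma 4.1.** *Suppose $s_m\to t$, and the probability densities $f_m\propto\exp(-s_m\Lambda_{q^{(m)}})$ converge to $g$ in $L^1$. Then $q^{(m)}_b\to Q_b$ weakly for every $b$.*

*Proof.* Every subsequence has a further subsequence along which $f_m\to g$ almost everywhere. Finite convex functions that converge to a finite limit on a dense set converge locally uniformly (ref. 19, Theorem 10.8). Thus $-\log f_m\to-\log g$ everywhere, and
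$$\Lambda_{q^{(m)}}(b)=\frac{\log f_m(0)-\log f_m(b)}{s_m}\to\Lambda_1(b).$$
The moment generating function of $q_b^{(m)}$ therefore converges pointwise to that of $Q_b$. This implies weak convergence (20). □

### B. Proof of Theorem 3(1)

Given a dataset with a proper prior, define $s$ and $z_i$ as in Eq. 1.1. Draw $\beta$ from the *population* prior. Given $\beta$, draw an index $\iota\in\{1,\dots,M\}$ with probabilities proportional to $w_ie^{z_i^\top\beta}$. Because the slopes are independent, the chain rule and data processing for mutual information give
$$\log M\ge\mathrm I(\iota;\beta)\ge\sum_j\mathrm I(\iota;\beta_j)\ge\sum_j\mathrm I(z_{\iota j};\beta_j).\tag{4.1}$$
It suffices to show that every term in the last sum is at least $I-\delta$ when $d_{TV}(\pi_D,\pi_\infty)$ is small enough.

Suppose this fails. Then there is a sequence of dimensions, prior weights, datasets, and coordinates $j$ along which $\epsilon:=d_{TV}(\pi_D,\pi_\infty)\to0$ but $\mathrm I(z_{\iota j};\beta_j)<I-\delta$. We use the following consequence of the triangle inequality, valid for any statistic $V$:
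$$\mathbb E_P\,d_{TV}\big(P(\cdot\mid V),P'(\cdot\mid V)\big)\le2\,d_{TV}(P,P').\tag{4.2}$$

*Step 1: $s\to t$.* Apply Eq. 4.2 with $V=\beta$. By Eq. 1.1, some translate of $\log\text{Gamma}(s)$ is within distance $2\epsilon$ of $\log\text{Gamma}(t)$. Take two independent copies $\alpha,\alpha'$ and form $1/(1+e^{\alpha'-\alpha})$, which eliminates the translation. This shows that Beta$(s,s)$ is within distance $4\epsilon$ of Beta$(t,t)$. Their variances are $1/(8s+4)$ and $1/(8t+4)$, so $s\to t$.

*Step 2: $(\beta_j,z_{\iota j})$ converges in distribution to $(b,X)$.* Given $\beta_{-j}$, let $q$ be the distribution that places mass proportional to $w_i\exp(\sum_{l\ne j}z_{il}\beta_l)$ at $z_{ij}$. By Eq. 1.1, the conditional density of $\beta_j$ given $\beta_{-j}$ under $\pi_D$ is proportional to $e^{-s\Lambda_q}$. Under $\pi_\infty$ it is $g$.

Apply Eq. 4.2 to the marginals of $\beta$, with $V=\beta_{-j}$. The $L^1$ distance between these two conditional densities tends to zero in $\pi_\infty$-probability. By Step 1, Lemma 4.1, and bounded convergence, every bounded continuous $\phi$ satisfies
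$$\int g(b)\,\mathbb E_{q_b}\phi(b,\cdot)\,db\ \to\ \int g(b)\,\mathbb E_{Q_b}\phi(b,\cdot)\,db\quad\text{in probability}.$$
The conditional distribution of $z_{\iota j}$ given $\beta$ is $q_{\beta_j}$. The left side is therefore $\mathbb E[\phi(\beta_j,z_{\iota j})\mid\beta_{-j}]$, and taking expectations proves the step.

*Step 3.* The joint distributions converge weakly, and so do the products of their marginals. Relative entropy is jointly lower semicontinuous under weak convergence (21). Hence $\liminf\mathrm I(z_{\iota j};\beta_j)\ge\mathrm I(X;b)=I$, a contradiction. □

### C. Proof of Theorem 3(2) and the Corollary

Take $H=\widetilde Q$, so that $J_H=I$ by Eq. 4. For $z\ge0$, the variable $e^{S(1-W_z)}$ is dominated by the integrable variable $e^{S(1-W_0)}$, and it tends to 1 as $z\to\infty$. Thus $\Delta(z)\to0$. Choose $z$ with $\Delta(z)<\epsilon$. By Theorem 4, a sample of size $\lceil e^{Id+z\sqrt d}\rceil$ has error at most $\epsilon$ with probability tending to 1. This proves Theorem 3(2).

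By Eq. 4, $J_H=I$ exactly when $H=\widetilde Q$. If $Q$ has two support points, then $\widetilde Q=Q$, because both have mean zero. In general,
$$\frac{\widetilde Q(x)}{Q(x)}=\mathbb E\,e^{xb-\Lambda_1(b)}.$$
The right side is finite and strictly convex in $x$ on the convex hull of the support, so it equals 1 at no more than two points. If $Q$ has at least three support points, then $\widetilde Q\ne Q$ and $J_Q>I$. □
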